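# A Critical Warm-Start Overlap for Quantum Spectral Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Filtered Spectral Projection Algorithm (FSPA) of Hossain and Bhattacharjee is normalized power iteration, with renormalization supplied by post-selection at no charge. For logarithmic gap $g$, warm-start overlap $\alpha$ and infidelity $\epsilon$, it makes about $\log(1/(\alpha\epsilon))/(2g)$ oracle calls. We study how far any post-selected circuit can improve this count when, like FSPA, it is not told the magnitude of the eigenvalues. There is a sharp transition at $\alpha=g^2$. Let $\alpha=g^a$, and let $\epsilon$ be constant or polynomially small. For $a>2$, the optimal count is $(1+o(1))\log(g^2/(\alpha\epsilon))/(2g)$, including the leading constant. For $0<a<2$, a magnitude-invariant algorithm beats FSPA by a power of $1/g$, while every protocol needs $g^{-1/2-a/4+o(1)}$ calls. In this range the optimal gap exponent lies strictly between the Chebyshev value $1/2$ and the power-iteration value $1$.

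## 1. Introduction

Quantum principal component analysis seeks the leading eigenspace of a density matrix $\rho$ [2]. Hossain and Bhattacharjee [1] approach this task by repeatedly applying a block-encoding of $\rho$ to a warm start and post-selecting on success. Their algorithm, FSPA, needs the ratio of the leading eigenvalues but not their size. They count oracle calls along the successful run and state that their count is optimal among all algorithms.

Their lower-bound argument treats only the update $|\phi\rangle\mapsto\rho|\phi\rangle$. The usual competitor, Chebyshev filtering, does not settle the question either, because it must be told where the unwanted spectrum ends. A general circuit could try to infer this from other copies of the warm start. Post-selection, however, reweights every branch of the computation, including those in which the inference was wrong.

We show that the outcome depends on how the overlap compares with the square of the gap. Our algorithm, *Reference-Assisted Spectral Projection* (RASP), diverts some calls to reference copies of the warm start. The resulting filter becomes steeper at the top of the spectrum whenever a window of relative width $\delta$ there has weight polynomially larger than $\delta^2$.

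There are three contributions. **(i)** Below the critical overlap, we find the optimal number of calls with its leading constant. **(ii)** Above it, we improve FSPA polynomially, which refutes the lower bound stated in [1] even for magnitude-invariant algorithms. **(iii)** We prove that the Chebyshev rate is unattainable at every polynomially small overlap.

## 2. Related Work

*Classical acceleration.*—Chebyshev iteration achieves gap exponent $1/2$ using spectral bounds, and the Lanczos method achieves it by adapting to computed inner products [3]. Moment matching is a standard source of lower bounds for such methods [4]. We use it in Section 5.

*Ground-state preparation.*—When failed runs are charged, the complexity is well understood [5–7]. With a known threshold and absolute gap $\Delta$, Chen, Gao, Wang and Zhou [7] obtain the optimal expected count $\Theta(\Delta^{-1}(\alpha^{-1/2}+\log(1/\epsilon)))$. These lower bounds do not cover free post-selection.

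*Post-selection and polynomials.*—Aaronson [8] and Mahadev and de Wolf [9] connect post-selected algorithms with rational approximation through the polynomial method [10]. Our lower bounds adapt Beigel's ODD-MAX-BIT argument [11], in which each new highest level forces a polynomial to grow. They also use symmetrization with Markov's inequality, as in Nisan and Szegedy [12]. Chen [13] studies the related conflict between adaptivity and post-selection.

*Multiscale filters.*—Products over geometrically spaced scales go back to Newman [14], and our circuit is a linear combination of unitaries [15]. To our knowledge, the filter below and the transition at $\alpha=g^2$ are new.

## 3. Reference-Assisted Spectral Projection

*Block-encoding framework.*—The oracle is an arbitrary exact block-encoding $U_\rho$ of a $d\times d$ density matrix. A *$k$-call protocol* is a circuit with at most $k$ calls to $U_\rho$ or $U_\rho^\dagger$, possibly controlled, whose output is conditioned on a success flag. The warm start $|\phi_0\rangle$ is known, and all other gates and ancillas are free. Successive post-selections, as in FSPA, combine into one flag.

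*Problem setting.*—Let $\Pi$ project onto the eigenspace of the largest eigenvalue $\lambda_1$. An input is *valid* if every other eigenvalue is at most $e^{-g}\lambda_1$ and $\|\Pi\phi_0\|^2\ge\alpha$. On valid inputs, the flag must have nonzero probability and the conditional output must have weight at least $1-\epsilon$ in the range of $\Pi$. Let $k^*(g,\alpha,\epsilon)$ be the least $k$ for which a protocol exists for every $d$ and $\phi_0$. Logarithms are natural.

**Theorem 1 (Critical Overlap).** *Fix $a>0$ and $b\ge0$. Put $\alpha=g^a$ and $\epsilon=g^b/3$, and let $g\to0$.*

*(i) If $a>2$, then*
$$k^*=(a+b-2+o(1))\,\frac{\log(1/g)}{2g}.$$

*(ii) If $a<2$, there is $\tau=\tau(a)>0$ such that*
$$\Omega\!\left(\frac{g^{-1/2-a/4}}{\log(1/g)}\right)\le k^*\le O(g^{-1+\tau}).$$

*The upper bounds are achieved by protocols whose output is unchanged when $\rho$ is multiplied by a positive scalar.*

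For comparison, FSPA uses $(a+b+o(1))\log(1/g)/(2g)$ calls in both regimes. This section proves the upper bounds, and Sections 4 and 5 prove the lower bounds.

We use the classical inequalities of Chebyshev, Markov and Bernstein [16]. For a real polynomial $p$ of degree at most $n$, they give
$$|p(e^s)|\le e^{n(s+2\sqrt s)}\max_{[0,1]}|p|\qquad(s\ge0),\tag{1}$$
$$|p'(0)|\le n^2\Big(\max_{[0,1]}p-\min_{[0,1]}p\Big),\tag{2}$$
$$|p(\mathrm i)|\le(1+\sqrt2)^n\max_{[-1,1]}|p|.\tag{3}$$
Inequality (1) uses $\operatorname{arccosh}(2e^s-1)\le s+2\sqrt s$.

*Reference functionals.*—Let $\nu$ be the spectral measure of $\rho$ in the state $\phi_0$, with moments $m_j=\langle\phi_0|\rho^j|\phi_0\rangle$. A *functional* is a real polynomial $P$ in $m_1,m_2,\ldots$. Its *weight* is its degree when $m_j$ is assigned degree $j$.

> **Algorithm 1 (RASP).** Input: $k$ and a functional $P$ of weight less than $k$.
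>
> 1. Expand $f(z)=z^kP(m_1/z,m_2/z^2,\ldots)$ as $\sum_{\mathbf j}c_{\mathbf j}z^{j_0}m_{j_1}\cdots m_{j_k}$, where $m_0=1$ and $j_0+\cdots+j_k=k$.
> 2. Prepare registers $0,\ldots,k$ in $|\phi_0\rangle$, and a control state proportional to $\sum_{\mathbf j}c_{\mathbf j}|\mathbf j\rangle$.
> 3. Make $k$ calls with fresh ancillas, using controlled swaps so that register $i$ receives $j_i$ of them.
> 4. Post-select the ancillas on zero, registers $1,\ldots,k$ on $|\phi_0\rangle$, and the control on the uniform superposition. Return register $0$.

The output is proportional to $f(\rho)|\phi_0\rangle$. This vector is homogeneous of degree $k$ in $\rho$, so RASP is magnitude-invariant. Its analysis does not use the trace of $\rho$, and we may therefore take $\lambda_1=1$.

Write $P(s)$ for the value of $P$ at $(m_je^{js})_j$, so that $f(e^{-s})=e^{-ks}P(s)$. Note that $f(0)=0$. If $P(0)\ne0$, the flag has nonzero probability and the infidelity is at most
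$$\frac1\alpha\int_{(0,e^{-g}]}\left(e^{-ks}\frac{P(s)}{P(0)}\right)^2d\nu(z),\qquad s=\log(1/z).\tag{4}$$

The upper bounds follow from the next statement.

**Proposition 1 (Self-Steepening Filter).** *For each $0<\beta<2$ there are $C,\sigma>0$ such that, for all large $L$, some functional $P$ of weight at most $CL$ has the following properties. For every probability measure $\nu$ on $[0,1]$, we have $P(0)>0$ and*
$$|P(s)|\le P(0)\,e^{CLs}\qquad(s\ge0).$$
*If also $\nu([1-1/L,1])\ge L^{-\beta}$, then*
$$|P(s)|\le P(0)\exp\big(CLs-L^{1+\sigma}\min\{s,1/L\}\big).$$

We construct a kernel, then one factor for each scale, and finally a sum of products of these factors.

*A localized kernel.*—In Lemma 1 and the proof of Lemma 2, the constants $C,C_0,C_1$ and those implicit in $\asymp$ and $O(\cdot)$ depend only on $q$.

**Lemma 1 (Kernel).** *Let $q,D\ge1$ be integers and $\omega_D(t)=4+D^2(1-t)$. There is a polynomial $\kappa_D$ of degree at most $(q+1)D$ such that*
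$$\kappa_D\asymp\omega_D^{-q},\qquad\kappa_D'\asymp D^2\omega_D^{-q-1}\qquad\text{on }[0,1+2D^{-2}],\tag{5}$$
$$|\kappa_D(xe^s)|\le Ce^{CD(\sqrt s+s)}\kappa_D(x)\qquad(0\le x\le1,\ s\ge0).\tag{6}$$

*Proof.* Let $T_D$ be the Chebyshev polynomial, and set
$$F(t)=\frac{1-T_D(t)/T_D(1+4D^{-2})}{\omega_D(t)},\qquad\kappa_D(t)=\omega_D(0)^{-q}+qD^2\int_0^tF(y)^{q+1}dy.$$
Then $F$ is a polynomial of degree $D-1$. Convexity of $T_D$ on $[1,\infty)$ gives $T_D(1+4D^{-2})\ge5$. It also shows that the ratio in the numerator lies in $[-1/5,3/5]$ on $[0,1+2D^{-2}]$. Thus $F\asymp1/\omega_D$ there. Since $(\omega_D^{-q})'=qD^2\omega_D^{-q-1}$, this proves (5).

For (6), put $t=\min\{xe^s,1\}$. Then $t-x\le s$, so (5) gives
$$\kappa_D(t)\le C(1+D^2s)^q\kappa_D(x)\le Ce^{2qD\sqrt s}\kappa_D(x).$$
If $xe^s>1$, apply (1) as well, noting that $\max_{[0,1]}\kappa_D=\kappa_D(1)$. $\square$

*One scale.*—The exponent $2$ arises from the following tradeoff. Suppose a window $\Lambda$ times narrower retains a fraction $J^{-2}$ of the spectral weight. A polynomial of degree about $J$ can respond to that fraction. Clearing its denominator costs slope about $J$, while the response gains slope nearly $\Lambda$. There is a net gain when $J\ll\Lambda$.

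**Lemma 2 (One-Scale Factors).** *For each $0<\beta<2$ there are constants $\Lambda\ge16$, $M,N\ge1$ and $\xi>0$, and functionals $A_0,A_1,\ldots$, with $A_\ell$ of weight at most $M\Lambda^{\ell/2}$, such that the following holds. For every probability measure $\nu$ on $[0,1]$, each $A_\ell(0)$ is positive. Writing*
$$\delta_\ell=\Lambda^{-\ell-1},\qquad V_\ell=\log A_\ell(0),\qquad\Delta_\ell=V_{\ell+1}-V_\ell,$$
*we have:*

*(a) $|V_0|\le M$, $|\Delta_\ell|\le M$, and $V_\ell\ge N\log\big(\nu([1-\delta_\ell,1])/\delta_\ell^\beta\big)-M$.*

*(b) For $0\le s\le\delta_\ell$, $\ \log|A_\ell(s)|-V_\ell\le-\xi(\Delta_\ell+1)s/\delta_\ell$.*

*(c) For $s\ge\delta_\ell$, $\ \log|A_\ell(s)|-V_\ell\le M(\sqrt s+s)/\sqrt{\delta_\ell}$.*

*Proof.* Choose $\theta\in(\beta/2,1)$ and an integer $q\ge1$ with $\theta(1+3/q)<1$. Let $\Lambda$ be a large perfect square, and put
$$\eta=2\theta-\beta,\qquad J=\lceil\Lambda^\theta\rceil,\qquad N=(q+1)J,\qquad Y=J^{3/q}.$$
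As $\Lambda\to\infty$, both $Y$ and $\Lambda/(JY)$ tend to infinity.

Let $D_\ell=\Lambda^{\ell/2}$ and define
$$p_\ell(s)=\int\kappa_{D_\ell}(xe^s)\,d\nu(x),\qquad r_\ell=\frac{p_{\ell+1}(0)}{p_\ell(0)}.$$
On $[0,1]$ we have $\omega_{D_\ell}\le\omega_{D_{\ell+1}}\le\Lambda\omega_{D_\ell}$. Hence $C^{-1}\Lambda^{-q}\le r_\ell\le C$.

For $0\le s\le\delta_\ell$, the argument $xe^s$ stays in the range of (5) for both kernels. By (5) and (6), $p_\ell$ and $p_{\ell+1}$ are nondecreasing there and change by a factor at most $C$. For a suitable $C_0$, the ratio $u=p_{\ell+1}/(C_0p_\ell)$ therefore satisfies $0<u\le1$ and $u\asymp r_\ell$ on this interval. Set
$$A_\ell=(\Lambda^{\beta\ell}p_\ell)^N\,\kappa_J(1-u).$$
This is a homogeneous polynomial of degree $N$ in $(p_\ell,p_{\ell+1})$. It is thus a functional of weight at most $N(q+1)D_{\ell+1}$.

By (5),
$$V_\ell=N\log(\Lambda^{\beta\ell}p_\ell(0))+O(\log\Lambda),\qquad\Delta_\ell=N\log(\Lambda^\beta r_\ell)+O(\log\Lambda).\tag{7}$$
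Also $p_0(0)\asymp1$ and $p_\ell(0)\ge C^{-1}\nu([1-\delta_\ell,1])$. This gives (a), with $M$ allowed to depend on $\Lambda$.

For (c), bound $|A_\ell(s)|$ by a $\Lambda$-dependent constant times $\Lambda^{\beta\ell N}(|p_\ell(s)|+|p_{\ell+1}(s)|)^N$. Then apply (6), (7) and $r_\ell\le C$. Additive constants in the logarithm are absorbed because $s/\delta_\ell\ge1$.

It remains to prove (b). On $[0,\delta_\ell]$,
$$(\log A_\ell)'=(N+E)\frac{p_\ell'}{p_\ell}-E\frac{p_{\ell+1}'}{p_{\ell+1}},\qquad E=\frac{u\,\kappa_J'(1-u)}{\kappa_J(1-u)}\asymp\frac{J^2u}{4+J^2u}.$$
Since $0\le p_\ell'/p_\ell\le C\Lambda^\ell$ by (5),
$$(\log A_\ell)'\le C_1J\Lambda^\ell-E\,p_{\ell+1}'/p_{\ell+1}.\tag{8}$$
We claim that, for large $\Lambda$,
$$(\log A_\ell)'\le-\frac{C_1\Lambda^\ell}{\eta\log\Lambda}(\Delta_\ell+1).\tag{9}$$
Integrating (9) gives (b) with $\xi=C_1/(\eta\Lambda\log\Lambda)$.

Suppose first that $r_\ell<J^{-2}$. By (7) and $N\ge2J$, we have $\Delta_\ell+1\le-\eta J\log\Lambda$. Dropping the nonpositive last term of (8) proves (9).

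Now suppose that $r_\ell\ge J^{-2}$, so that $E\ge1/C$. Write $t=xe^s$. Wherever $\omega_{D_{\ell+1}}(t)>Y$, we have
$$\omega_{D_\ell}(t)\le4+\omega_{D_{\ell+1}}(t)/\Lambda\le5\,\omega_{D_{\ell+1}}(t)/Y.$$
The contribution of these points to $p_{\ell+1}$ is at most
$$CY^{-q}p_\ell=CJ^{-3}p_\ell\le p_{\ell+1}/2.$$
At all other points $t\ge1/2$, and (5) gives $t\kappa_{D_{\ell+1}}'(t)\ge\Lambda^{\ell+1}\kappa_{D_{\ell+1}}(t)/(CY)$. Hence $p_{\ell+1}'/p_{\ell+1}\ge\Lambda^{\ell+1}/(CY)$, and (8) becomes
$$(\log A_\ell)'\le-J\Lambda^\ell\left(\frac{\Lambda}{CJY}-C_1\right).$$
By (7), $\Delta_\ell+1\le3N\log\Lambda$, so the right side of (9) is at least $-3C_1(q+1)J\Lambda^\ell/\eta$. Since $\Lambda/(JY)\to\infty$, (9) follows. $\square$

*Combining the scales.*—The scales that yield a gain depend on the unknown measure $\nu$. We therefore sum over allocations of calls, with coefficients that make a suitable allocation dominate.

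*Proof of Proposition 1.* Apply Lemma 2 with $\beta'=(\beta+2)/2$. Constants may now depend on $\beta$. Put $M'=\xi(M+1)+2M\Lambda$, and fix $c>0$ so small that
$$e^{cM}\le4/3,\qquad cM'\le1,\qquad c(M'^2+\xi M^2)\le\xi.\tag{10}$$
Let $\ell_*$ be the largest index with $\delta_{\ell_*}\ge(\log L)^2/L$. Call a sequence of nonnegative integers $K=(K_0,\ldots,K_{\ell_*})$ *admissible* if $K_0\le L$ and $K_{\ell+1}\le2K_\ell/\Lambda$. Define
$$P=\sum_{K\text{ admissible}}\ \prod_{\ell=0}^{\ell_*}\left(\frac{eL\delta_\ell}{K_\ell}\right)^{K_\ell/c}A_\ell^{K_\ell},\tag{11}$$
where a factor with $K_\ell=0$ equals $1$. The weight of $P$ is at most $ML\sum_\ell(2/\sqrt\Lambda)^\ell\le2ML$.

**Step 1: the dominant allocation.** At $s=0$ every term is positive. Dividing the terms by $P(0)$ gives a probability distribution on $K$, under which
$$|P(s)|/P(0)\le\mathbb E\prod_\ell|A_\ell(s)/A_\ell(0)|^{K_\ell}.\tag{12}$$
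Put $\zeta_\ell=e^{cV_\ell}$, $K_\ell^*=L\delta_\ell\zeta_\ell$ and $I(y)=y\log y-y+1$. The logarithm of term $K$ at $s=0$ is
$$\frac1c\sum_\ell K_\ell^*\big(1-I(K_\ell/K_\ell^*)\big).$$

By (a) and (10), $K_0^*\le L$ and $K_{\ell+1}^*\le4K_\ell^*/(3\Lambda)$. The sequence $K_\ell=\lfloor K_\ell^*\rfloor$ is therefore admissible: either $K_\ell^*\ge3$ and $K_\ell\ge2K_\ell^*/3$, or $K_{\ell+1}=0$. Since $I(y)\le(1-y)^2$, this sequence has $K_\ell^*I(K_\ell/K_\ell^*)\le1$ for every $\ell$. Thus
$$\log P(0)\ge\frac1c\sum_\ell(K_\ell^*-1).$$
There are $e^{O(\log^2L)}$ admissible sequences, and $\sup_{y\ge0}(vy-I(y))=e^v-1$. For any reals $v_\ell$, it follows that
$$\log\mathbb E\,e^{\sum_\ell K_\ell v_\ell}\le C\log^2L+\sum_\ell K_\ell^*\,\frac{e^{cv_\ell}-1}{c}.\tag{13}$$

**Step 2: telescoping.** Let $h=h(s)$ be the number of indices $\ell\le\ell_*$ with $\delta_\ell\ge s$. We show that, for all $s\ge0$,
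$$\log|P(s)/P(0)|\le Ls\,(C-\zeta_h).\tag{14}$$

If $s>\delta_0$, then $h=0$. By (c) and admissibility, every product in (12) is at most $e^{CLs}$. Since $\zeta_0\le4/3$, (14) holds.

If $\delta_{\ell_*}\le s\le\delta_0$, then $\delta_h<s\le\delta_{h-1}$. By (c), the indices $\ell\ge h$ contribute to the logarithm of the product in (12) at most
$$2MK_{h-1}\sum_{j\ge1}(2/\sqrt\Lambda)^j\le2M\Lambda K_{h-1}\,s/\delta_{h-1}.$$
By (b), the whole product is then at most $e^{\sum K_\ell v_\ell}$, where $v_\ell=0$ for $\ell\ge h$ and
$$v_\ell=\frac{s}{\delta_\ell}\big(-\xi(\Delta_\ell+1)+2M\Lambda\,\mathbf 1_{\ell=h-1}\big)\qquad(\ell<h).$$
For $\ell<h$ we have $|v_\ell|\le M's/\delta_\ell\le M'$. Using $e^x\le1+x+x^2$ for $|x|\le1$, the sum on the right of (13) is at most
$$Ls\left[\sum_{\ell<h}\zeta_\ell\big(-\xi\Delta_\ell-\xi+cM'^2\big)+2M\Lambda\zeta_{h-1}\right].$$
The same inequality gives $\zeta_{\ell+1}-\zeta_\ell\le\zeta_\ell(c\Delta_\ell+c^2M^2)$. By (10), the bracket is at most
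$$\frac\xi c(\zeta_0-\zeta_h)+3M\Lambda\zeta_h\le\frac{2\xi}c-\zeta_h,$$
where we used $\xi/c\ge M'^2\ge3M\Lambda+1$. Since $\log^2L\le Ls$, (14) follows.

If $s<\delta_{\ell_*}$, take the numbers $v_\ell$ defined at $s=\delta_{\ell_*}$. By (b), the product in (12) is at most $\big(e^{\sum K_\ell v_\ell}\big)^{s/\delta_{\ell_*}}$. Jensen's inequality and the preceding case give (14).

**Step 3: the gain.** Inequality (14) proves the first assertion. For the second, note that $\delta_\ell\zeta_\ell$ decreases in $\ell$ and that $1/L\le\delta_{\ell_*+1}<(\log L)^2/L$. Therefore
$$s\zeta_h\ge\min\{s,1/L\}\,\zeta_{\ell_*+1}.$$
Under the hypothesis on $\nu$, (a) gives $V_{\ell_*+1}\ge N\log(L^{\beta'-\beta}/\log^4L)-M$. Hence $\zeta_{\ell_*+1}\ge L^\sigma$ for large $L$, with $\sigma=cN(\beta'-\beta)/2$. $\square$

*Oracle complexity.*—We now choose $L$ and $k$.

*Proof of the upper bounds in Theorem 1.* Suppose $a<2$. Choose $\beta\in(a,2)$, take $\sigma$ from Proposition 1, and choose $\tau>0$ with
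$$(1-\tau)\beta\ge a,\qquad(1-\tau)(1+\sigma)>1.$$
Take $L=g^{-1+\tau}$ and $k=\lceil CL\rceil+1$. The top eigenvalue alone has weight at least $\alpha\ge L^{-\beta}$. By (4) and Proposition 1, the infidelity is at most
$$\alpha^{-1}\exp(-2L^{1+\sigma}g),\tag{15}$$
which decays faster than every power of $g$.

Suppose $a>2$. Fix any $\beta\in(0,2)$ and take
$$L=\frac1{g\log(1/g)},\qquad k_0=\left\lceil\frac1{2g}\log\frac{2L^{-\beta}}{\alpha\epsilon}\right\rceil,\qquad k=\lceil CL\rceil+k_0.$$
If $\nu([1-1/L,1])\ge L^{-\beta}$, then (15) applies again and is less than $\epsilon$. Otherwise use the first bound of Proposition 1. The unwanted eigenvalues in $[1-1/L,1]$ contribute at most $\alpha^{-1}L^{-\beta}e^{-2k_0g}\le\epsilon/2$ to (4). The rest contribute at most
$$\alpha^{-1}e^{-2k_0/L}=e^{-\Omega(\log^2(1/g))}\le\epsilon/2.$$
Thus $k=(a+b-\beta+o(1))\log(1/g)/(2g)$ calls suffice. Let $\beta\uparrow2$. $\square$

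## 4. Optimality Below the Critical Overlap

The lower bounds use the uniform superposition as $\phi_0$ and do not assume magnitude invariance. Call a nonzero $x\in[0,\infty)^d$ *valid* if the set $S$ of its largest coordinates has $|S|\ge\alpha d$ and all other coordinates are at most $e^{-g}\max_jx_j$.

**Lemma 3 (Polynomial Representation).** *A $k$-call protocol yields homogeneous polynomials $Q_1,\ldots,Q_d$ of degree $n=2k$, nonnegative on $[0,\infty)^d$. With $Q=\sum_iQ_i$, every valid $x$ satisfies*
$$Q(x)>0,\qquad\sum_{i\notin S}Q_i(x)\le\epsilon Q(x).$$

*Proof.* For $\sum_jx_j=1$, encode $\rho=\operatorname{diag}(x)$ by
$$U_\rho=\bigoplus_j\begin{pmatrix}x_j&y_j\\y_j&-x_j\end{pmatrix},\qquad y_j=\pm\sqrt{1-x_j^2}.$$
Measure the output in the standard basis. The joint probability of success and outcome $i$ is a polynomial of degree at most $2k$ in $x$ and $y$ [10]. Averaging over the signs removes odd powers of each $y_j$ and leaves a polynomial $q_i(x)$ of degree at most $2k$. The required inequalities survive this averaging. Put $Q_i(x)=(\sum_jx_j)^nq_i(x/\sum_jx_j)$. $\square$

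**Proposition 2 (Oracle Complexity Lower Bound).** *Every $k$-call protocol in dimension $d=\lfloor1/\alpha\rfloor$ satisfies*
$$e^{2kg}\ge\frac{1-\epsilon}{\epsilon}\left(\frac{d}{(2k+1)^2}-1\right).$$

*Proof.* Let $x$ maximize $Q$ on $[0,1]^d$, and normalize so that $Q(x)=1$. For $S\subseteq\{1,\ldots,d\}$, form $x^S$ by raising the coordinates in $S$ to $e^g$. This point is valid when $S\ne\emptyset$, and homogeneity gives $Q(x^S)\le e^{ng}$. Define
$$B(S)=\sum_{i\notin S}Q_i(x^S)-\epsilon Q(x^S).$$
Then $B(\emptyset)=1-\epsilon$, and $-\epsilon e^{ng}\le B(S)\le0$ for all other $S$.

The function $B$ has degree at most $n+1$ in the indicator vector of $S$. Include each index independently with probability $p$. The mean $\bar B(p)$ is a polynomial of degree at most $n+1$, and
$$\bar B'(0)=\sum_j\big(B(\{j\})-B(\emptyset)\big)\le-d(1-\epsilon).$$
By (2), $d(1-\epsilon)\le(n+1)^2(1-\epsilon+\epsilon e^{ng})$. Rearranging proves the claim. $\square$

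For $a>2$, the upper bound gives $d/(2k^*+1)^2\ge g^{2-a+o(1)}$. Proposition 2 then yields $2k^*g\ge(a+b-2-o(1))\log(1/g)$, which completes Theorem 1(i). At $a=2$ it yields $k^*=\Omega(1/g)$.

*Remark (simple top eigenvalue).* If correctness is required only when $\lambda_1$ is simple, then $B(S)$ still lies in $[-\epsilon e^{ng},(1-\epsilon)e^{ng}]$, and $B(\{j\})\le0$. The proof gives $e^{2kg}\ge(1-\epsilon)d/(2k+1)^2$. Theorem 1(i) with $b=0$ is therefore unchanged.

*Remark (no warm start).* A maximally entangled state has overlap at least $1/d$ with the top eigenspace of $\rho\otimes I$. Conversely, the warm start in Proposition 2 is a fixed vector. For $d=\lfloor g^{-a}\rfloor$ and no warm start, part (i) and the upper bound in part (ii) thus remain true. The critical dimension is $g^{-2}$.

## 5. A Lower Bound Above the Critical Overlap

We now prove the lower bound in Theorem 1(ii). Let $n=2k^*$, so that $\log n=O(\log(1/g))$. We hold the low moments fixed and raise the top eigenvalue repeatedly within a narrow window. In this section $\delta_t$ denotes the point mass at $t$.

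*Passing to spectral measures.*—Average the polynomials of Lemma 3 over relabelings of the coordinates. Then $Q_i(x)=R_d(x_i;m_1,\ldots,m_n)$, where $m_j=d^{-1}\sum_lx_l^j$. Here $R_d$ is a nonzero polynomial of weight $n$, with its first argument given weight $1$. Normalize its coefficient vector and take a subsequential limit $R\ne0$ as $d\to\infty$.

For a compactly supported probability measure $\nu$ on $[0,\infty)$, put $G(\nu)=\int R(z;\nu)\,d\nu(z)$. Approximating $\nu$ by empirical measures with $x_1=z$ shows that $R(z;\nu)\ge0$ for $z\ge0$. If $\nu$ has an atom of mass greater than $\alpha$ at $t>0$ and is otherwise supported in $[0,e^{-g}t]$, approximation by valid inputs gives
$$\int_{z<t}R(z;\nu)\,d\nu(z)\le\epsilon G(\nu).\tag{16}$$

The functional $G$ has weight at most $n$ and is not the zero polynomial. Indeed, the moment vectors of probability measures with positive density on $[0,1]$ contain an open set. Hence $R(\cdot\,;\nu)\not\equiv0$ for one such $\nu$, and then $G(\nu)>0$.

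*Fixing the low moments.*—Set
$$w=g^{1-a/2},\qquad J=\lfloor w^{-1/2}\rfloor,\qquad n'=n\sqrt w,\qquad\tilde T_j(x)=T_j(2x-1).$$
Let $z_0,\ldots,z_J$ be the extremal points of $\tilde T_J$ in $[0,1]$, with Lagrange basis polynomials $L_i$. For $1\le t\le e^w$, each $|L_i(t)|$ is nondecreasing. Moreover $\sum_i|L_i(t)|=\tilde T_J(t)\le e^3$ by (1).

Let $\pi$ be the probability measure with mass proportional to $|L_i(e^w)|$ at $z_i$, and let $\mu$ be the arcsine law on $[0,1]$. Since $G$ is a nonzero polynomial, there is a probability measure $\pi'$ on $[0,1]$ for which $\nu_0=(\mu+\pi+\pi')/3$ has $G(\nu_0)>0$. With $c_0=e^{-3}/3$ and $1\le t\le e^w$,
$$\nu_t=\nu_0+c_0\Big(\delta_t-\sum_iL_i(t)\delta_{z_i}\Big)$$
is a probability measure with the same first $J$ moments as $\nu_0$.

Let $H(t)>0$ be the maximum of $G$ over probability measures on $[0,t]$ with these first $J$ moments. Once those moments are fixed, $G$ and $R$ have ordinary degree at most $n/(J+1)\le n'$ in the remaining moments.

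**Lemma 4 (Forced Growth).** *There is an absolute constant $c_1>0$ such that, for small $g$, if $n'\le c_1\alpha^{-1/2}$, then $H(e^w)\ge2^{\lfloor w/g\rfloor}H(1)$.*

*Proof.* Let $t\ge1$ and $t'=e^gt\le e^w$, and let $\nu$ attain $H(t)$. Put
$$\nu^{(p)}=(1-p)\nu+p\nu_{t'},\qquad W(p)=\int_{[0,t]}R(z;\nu^{(p)})\,d\nu^{(p)}(z).$$
Then $W$ has degree at most $n'+1$, and $W(0)=H(t)$. Let $p_0=2\alpha/c_0$. By (16), $0\le W\le H(t')/3$ on $[p_0,1]$. Applying (1) to $u\mapsto W(1-(1-p_0)u)$ at $u=1/(1-p_0)$ gives
$$H(t)\le\tfrac13H(t')\exp\big(O((n'+1)\sqrt\alpha)\big)\le\tfrac12H(t').$$
Iterate, using that $H$ is nondecreasing. $\square$

**Lemma 5 (Limited Growth).** *We have $H(e^w)\le(72e^3n)^{n'}H(1)$.*

*Proof.* Use the coordinates $y_j=\int\tilde T_j\,d(\nu-\nu_0)$ for $J<j\le n$. In them, $G$ has ordinary degree at most $n'$. It has weighted degree at most $n$ when $y_j$ is given weight $j$.

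Every real vector with all $|y_j|\le1/(6n)$ is realized by the probability measure $\nu_0+\sum_j2y_j\tilde T_j\,\mu$ on $[0,1]$. Thus $|G(y)|\le H(1)$ for such vectors. Apply (3) to $v\mapsto G(\operatorname{Re}y+v\operatorname{Im}y)$. This gives $|G(y)|\le3^{n'}H(1)$ for complex vectors with all $|y_j|\le1/(12n)$.

Now let $y$ come from a measure attaining $H(e^w)$. By (1), $|y_j|\le2e^{3j\sqrt w}$. Put $r=(24e^3n)^{-\sqrt w}$. Since $j\sqrt w\ge1$, we have $|v^jy_j|\le1/(12n)$ on the circle $|v|=r$. The polynomial $v\mapsto G((v^jy_j)_j)$ has degree at most $n$. By the maximum principle, its value at $v=1$ is at most $r^{-n}3^{n'}H(1)$. $\square$

Since $w/g=\alpha^{-1/2}$, the two lemmas force $n'=\Omega(\alpha^{-1/2}/\log(1/g))$. Therefore
$$2k^*=\frac{n'}{\sqrt w}=\Omega\!\left(\frac{g^{-1/2-a/4}}{\log(1/g)}\right).$$
This completes the proof of Theorem 1. $\square$

## 6. Conclusion

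For overlap $g^a$, FSPA has the optimal gap exponent exactly when $a\ge2$. For $a>2$ and infidelity $1/3$, the best protocol uses asymptotically the fraction $(a-2)/a$ of its calls. For $a<2$, a polynomial improvement is possible without knowledge of the spectral scale.

These results concern oracle calls in the free-renormalization model of [1]. RASP uses additional registers and projections onto the warm start, and we claim no useful bound on its gate count or success probability. The lower bounds do not cover the stronger model that renormalizes separately within each measurement branch [17].

Two questions are left unresolved. First, the exact exponent for $0<a<2$ is unknown, and the saving $\tau(a)$ from our proof is very small. Second, at $a=2$ a logarithmic factor separates the lower bound from the cost of FSPA.

## References

1. S. M. Hossain and S. Bhattacharjee, Optimal filtered spectral projection for quantum principal component analysis, arXiv:2603.13441 (2026).
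2. S. Lloyd, M. Mohseni and P. Rebentrost, Quantum principal component analysis, *Nat. Phys.* 10, 631 (2014).
3. Y. Saad, *Numerical Methods for Large Eigenvalue Problems*, SIAM (2011).
4. S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599 (2023).
5. L. Lin and Y. Tong, Near-optimal ground state preparation, *Quantum* 4, 372 (2020).
6. R. D. Somma and R. de Wolf, Optimal lower bound for ground-state energy estimation with a guiding state, arXiv:2608.24493 (2026).
7. B. Chen, M. Gao, X. Wang and S. Zhou, Optimal query complexity for ground-state preparation, arXiv:2609.35668 (2026).
8. S. Aaronson, Quantum computing, postselection, and probabilistic polynomial-time, *Proc. R. Soc. A* 461, 3473 (2005).
9. U. Mahadev and R. de Wolf, Rational approximations and quantum algorithms with postselection, arXiv:1401.0912 (2014).
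10. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, Quantum lower bounds by polynomials, *J. ACM* 48, 778 (2001).
11. R. Beigel, Perceptrons, PP, and the polynomial hierarchy, *Comput. Complexity* 4, 339 (1994).
12. N. Nisan and M. Szegedy, On the degree of Boolean functions as real polynomials, *Comput. Complexity* 4, 301 (1994).
13. L. Chen, Adaptivity vs postselection, arXiv:1606.04016 (2016).
14. D. J. Newman, Rational approximation to $|x|$, *Michigan Math. J.* 11, 11 (1964).
15. A. M. Childs and N. Wiebe, Hamiltonian simulation using linear combinations of unitary operations, *Quantum Inf. Comput.* 12, 901 (2012).
16. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer (1995).
17. D. Miloschewsky and S. Podder, Modifications of quantum computation and adaptive queries to PP, arXiv:2507.03692 (2025).
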